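# An Acquisition Class Is Not a Mixture of Its Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An acquisition class lets a learner choose among several data mechanisms, one observation at a time. We ask for its exchange rate: how many observations from a reference mechanism can one unit of budget replace, if the data must leave no more epistemic uncertainty for any prior, target or loss? For a finite latent and finite, strictly positive label laws, we determine the rate exactly. It is the infimum, over multivariate Rényi divergences, of the divergence of the best mechanism divided by that of the reference. A fixed allocation must choose its mechanisms before the infimum is taken. The difference matters even for a single latent bit, where adaptivity is known not to improve the standard error exponents. For one bit and $L$ mechanisms, the worst-case loss from collecting the data in one batch is a factor of exactly $L$. With $k$ batches it is of order the $(k-1)$-times iterated logarithm of $L$. Losses of this size occur even when only the mutual-information measure of epistemic uncertainty is at stake.

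## 1 Introduction

Young (2026) argues that whether uncertainty is reducible depends on an *acquisition class*, a set of possibly adaptive plans for collecting data. The same paper attaches *exchange rates* to the mechanisms of a two-region example. In-support labels are worth nothing, while off-support labels shrink the epistemic term geometrically. The classes there are adaptive, but the rates are computed for i.i.d. sampling. What is the exchange rate of a class?

The natural guess is that a class is worth as much as the best mixture of its mechanisms. For a single latent bit the guess has strong support, since adaptivity does not improve the error exponents of binary testing (Hayashi, 2009).

The guess fails by an unbounded factor. For every $L$ we construct one latent bit and $L$ regions, each returning a noisy copy of the bit. For large $n$, a plan that places $5n$ labels adaptively can turn them into an *exact* sample of $n$ labels from every one of the $L$ regions. A design fixed in advance needs at least $Ln/4$ labels, even to match that sample in mutual information under every prior.

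The reason is that an error exponent concerns one problem, while a dataset may have to serve many. Different priors and losses are governed by different Rényi divergences, and these favor different mechanisms. A fixed design must provide for all of them at once. An adaptive plan can read from its own transcript which requirement is in danger and spend only on that one.

**Contributions.**

1. **What one plan can achieve** (Section 4). We determine, to first order, which Hellinger transforms an adaptive plan can guarantee on the simplex. An explicit plan meets any admissible concave demand up to $O(\sqrt n)$ (Theorem 1).
2. **The exact exchange rate of a class** (Section 5). We give a single-letter formula for the rate from a class to a mechanism (Theorem 2) and from one class to another (Corollary 1). The formula holds for any finite number of latent values.
3. **The price of batching** (Section 6). For one bit, the worst-case loss is $L$ with one batch, $\Theta(\log L)$ with two, $\Theta(\log\log L)$ with three, and so on (Theorem 3).

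The case of a single mechanism is due to Mu et al. (2021) and Farooq et al. (2024), and we use the latter's theorem. Our contribution is the passage from mechanisms to classes.

## 2 Related Work

**Comparison in large samples.** Blackwell (1953) showed that one experiment is better than another for all decisions exactly when it can simulate it. Mu et al. (2021) computed the large-sample rate between two binary experiments as an infimum of ratios of Rényi divergences. Farooq et al. (2024) characterized large-sample dominance for finitely many latent values. Immorlica et al. (2026) use the rate of Mu et al. to study mixtures of sources. Li and Liu (2026) rank experiments under sequential stopping, where only Kullback–Leibler divergences matter. In our problem the budget is fixed and the learner chooses the source of each observation.

**Adaptive testing.** Sequential design goes back to Chernoff (1959). Hayashi (2009) proved that adaptivity does not improve the Stein, Chernoff, Hoeffding or Han–Kobayashi exponents for two classical channels. Nitinawarat et al. (2013) showed that it can improve the error exponent with more than two hypotheses. Wang and Wilde (2019) study conversions between pairs of channels with a vanishing error under one hypothesis. For classical channels their rate is a ratio of maximal Kullback–Leibler divergences, and it is attained without adaptivity. We require exact conversion.

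**Techniques.** Our first plan is an instance of approachability (Blackwell, 1956), implemented by no-regret learning (Zinkevich, 2003; Abernethy et al., 2011). Degenne et al. (2019) use no-regret learners to drive sampling in pure exploration. Iterated logarithms appear in the round complexity of finding the best of many coins (Agarwal et al., 2017). Our batch plan uses the dyadic discretization of concave functions familiar from interpolation theory (Brudnyi and Krugljak, 1991).

## 3 Setup

### 3.1 Classes and exchange rates

The latent $J$ takes $d\ge2$ values. A *mechanism* $P=(p_1,\dots,p_d)$ is a tuple of strictly positive probability vectors on a finite set, where $p_j$ is the law of an observation given $J=j$. As in Definition 1 of Young (2026), observations and the target $Y_\star$ are conditionally independent given $J$. The product $P\otimes P'$ takes one observation from each factor.

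**Definition 1 (Plans).** Let $\mathcal A=\{P^1,\dots,P^L\}$. A *plan* over $\mathcal A$ with budget $n$ takes at most $n$ observations, choosing each mechanism as a possibly random function of the past. A *$k$-batch plan* makes $k$ such choices, each fixing how many observations to take from every mechanism. We identify $\mathcal A$ with the acquisition class of its plans.

The transcript of a plan lists its choices and observations. Its probability given $J=j$ is $\prod_t p_j^{a_t}(z_t)$ times a factor that does not depend on $j$. A plan is therefore itself a mechanism.

For a prior, a target and a loss, the epistemic uncertainty left by an observation $Z$ is the Bayes risk for $Y_\star$ given $Z$ minus the Bayes risk given $J$. This is the minimum excess risk of Xu and Raginsky (2022). Under log loss it equals the mutual-information term $I(J;Y_\star\mid Z)$.

Write $P\succeq Q$ if $P$ leaves no more epistemic uncertainty than $Q$ for every prior, target and loss. By Blackwell's theorem, this holds exactly when one Markov kernel maps $p_j$ to $q_j$ for all $j$.

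**Definition 2 (Exchange rate).** Let $Q$ be a mechanism whose laws are not all equal. Set
$$R(\mathcal A\to Q)=\sup\{m/n:\ \pi\succeq Q^{\otimes m}\text{ for some plan }\pi\text{ with budget }n\}.$$
Define $R_k$ in the same way using $k$-batch plans. Define $R_k^{\mathrm{MI}}\ge R_k$ by requiring the comparison only under log loss.

Plans can be repeated independently, and parallel repetition preserves the number of batches. Every rate below $R$ or $R_k$ is therefore attained at all large budgets.

### 3.2 Profiles

For $\alpha\in\mathbb R^d$ with $\sum_j\alpha_j=1$, and for a law $\nu$ on the outcomes of $P$, put
$$H_\alpha(P)=\sum_z\prod_jp_j(z)^{\alpha_j},\qquad \kappa_P(\nu)=\big(\mathrm{KL}(\nu\Vert p_j)\big)_{j=1}^d .$$
With $\nu_\alpha\propto\prod_jp_j^{\alpha_j}$ we have $\alpha\cdot\kappa_P(\nu)=\mathrm{KL}(\nu\Vert\nu_\alpha)-\log H_\alpha(P)$. Hence
$$-\log H_\alpha(P)=\min_\nu\ \alpha\cdot\kappa_P(\nu).\tag{1}$$
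In particular $-\log H_\alpha(P)$ is concave in $\alpha$. It vanishes at the vertices $e_1,\dots,e_d$.

Let $\Delta$ be the probability simplex. Define the cones
$$\Gamma_i=\Big\{\alpha:\ \sum_j\alpha_j=1,\ \alpha_j\le0\text{ for all }j\ne i\Big\},$$
and set $\Lambda=\Delta\cup\Gamma_1\cup\dots\cup\Gamma_d$.

On $\Delta$ we have $H_\alpha\le1$ by the AM–GM inequality. The inequality is strict if $\alpha$ charges two latent values with different laws. On $\Gamma_i$ we have $H_\alpha\ge1$, by taking $\nu=p_i$ in (1).

**Definition 3 (Profiles).** For $\alpha\in\Lambda$, let
$$C_P(\alpha)=|\log H_\alpha(P)|,\qquad C_{\mathcal A}(\alpha)=\max_aC_{P^a}(\alpha).$$

Profiles add under products. Dividing $C_P(\alpha)$ by $|1-\max_j\alpha_j|$ gives the multivariate Rényi divergence of Farooq et al. (2024). We use their result in the following form.

**Fact (Farooq et al., 2024, Theorem 19).** If $P\succeq Q$, then $C_P\ge C_Q$ on $\Lambda$. Conversely, $P^{\otimes n}\succeq Q^{\otimes n}$ for all large $n$ if each of the following is strictly larger for $P$ than for $Q$:

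- the profile at every $\alpha\in\Lambda$ other than a vertex;
- $\max_z\sum_j\beta_j\log p_j(z)$, for every $\beta$ with sum zero and exactly one positive coordinate;
- $\mathrm{KL}(p_i\Vert p_j)$, for all $i\ne j$.

Profiles vanish at the vertices, so additive errors need care. The next lemma, proved in Appendix A, removes them. Say that $\mathcal A$ *separates* if any two latent values have different laws under some mechanism of $\mathcal A$.

**Lemma 1 (From profiles to rates).** Let $r,c>0$.

(i) If $C_P\ge rC_Q$ on $\Lambda$, then $R(\{P\}\to Q)\ge r$.

(ii) Suppose $\mathcal A$ separates. Suppose that for every $\varepsilon>0$ and all large $N$ there is a plan $\pi$ with budget at most $(c+\varepsilon)N$ such that
$$C_\pi(\alpha)\ge N\big(rC_Q(\alpha)-\varepsilon\Vert\alpha\Vert_1\big)\qquad\text{for all }\alpha\in\Lambda.\tag{2}$$
Then $R(\mathcal A\to Q)\ge r/c$. If these plans use $k$ batches, then $R_k\ge r/c$.

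### 3.3 Construction

When $J\in\{0,1\}$, we index profiles by the weight $u$ on $J=0$. Then $\Lambda$ becomes $\mathbb R$ and $\Delta$ becomes $[0,1]$.

**Definition 4 (Bernoulli staircase).** Fix $K\ge2$, $\lambda\ge2$ and $S>0$. For $a=1,\dots,K$, put $A_a=S\lambda^a$ and $B_a=S\lambda^{-a}$. Region $a$ is a mechanism $T_a$ that returns a noisy copy of $J$. The label is wrong with probability $e^{-A_a}$ when $J=1$, and with probability $e^{-B_a}$ when $J=0$.

The regions differ in how they trade false positives against false negatives. On $[0,1]$ their profiles are nearly tents, each highest at its own scale. Put $\tau_a(u)=|\min\{uB_a,(1-u)A_a\}|$. The *cost at $u$* of a label $z$ is $-\log\big(p_0(z)^up_1(z)^{1-u}\big)$.

**Lemma 2 (Staircase estimates).** Given $\delta\in(0,1)$, the following hold for all large $S$.

(i) $(1-\delta)\tau_a\le C_{T_a}\le\tau_a$ on $\mathbb R$.

(ii) For each $u$ there is $h<K$ with $\tau_h(u)+\tau_{h+1}(u)\ge(1-1/\lambda)\sum_a\tau_a(u)$.

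(iii) For each $c\in\{1,\dots,K\}$ there are $u_c\in(0,1)$ and $\sigma_c>0$ with $\tau_a(u_c)=\sigma_c\lambda^{-|a-c|}$ for all $a$. In region $a$, label $0$ has cost at most $(1+\delta)\sigma_c\lambda^{a-c}$ at $u_c$, and label $1$ has cost at most $(1+\delta)\sigma_c\lambda^{c-a}$.

The proof is in Appendix B.

## 4 One Plan Meets Any Concave Demand

On $\Delta$ the profile of a plan is concave. The class profile is a maximum of concave functions and need not be concave, so in general no plan attains it everywhere. Concavity turns out to be the only obstruction.

**Theorem 1 (Steering).**

(i) Every plan $\pi$ with budget $n$ satisfies $C_\pi\le nC_{\mathcal A}$ on $\Lambda$.

(ii) Let $g:\mathbb R^d\to\mathbb R$ be concave and Lipschitz, with $g\le C_{\mathcal A}$ on $\Delta$. There is a constant $G$ such that, for every $n$, some deterministic plan with budget $n$ satisfies
$$C_\pi(\alpha)\ge ng(\alpha)-G\sqrt{2n}\qquad\text{for all }\alpha\in\Delta .$$

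*Proof.* (i) Since $\sum_j\alpha_j=1$, the probabilities of the plan's choices enter $H_\alpha(\pi)$ with exponent one. Sum out the steps from last to first. Each contributes a factor between $e^{-C_{\mathcal A}(\alpha)}$ and $e^{C_{\mathcal A}(\alpha)}$.

(ii) The plan maintains a point $\alpha^t\in\Delta$, starting anywhere. At time $t$ it picks a mechanism $a_t$ that maximizes $C_{P^a}(\alpha^t)$, observes $z_t$, and forms the concave function
$$f_t(\alpha)=g(\alpha)+\sum_j\alpha_j\log p_j^{a_t}(z_t).$$
Let $G$ bound the Lipschitz constants of the finitely many possible $f_t$, and let $\gamma_t$ be a supergradient of $f_t$ at $\alpha^t$. The next point $\alpha^{t+1}$ is the Euclidean projection of $\alpha^t+\eta\gamma_t$ onto $\Delta$, where $\eta=\sqrt{2/n}/G$.

For every $\alpha\in\Delta$,
$$f_t(\alpha)-f_t(\alpha^t)\le\gamma_t\cdot(\alpha-\alpha^t)\le\frac{\Vert\alpha-\alpha^t\Vert_2^2-\Vert\alpha-\alpha^{t+1}\Vert_2^2}{2\eta}+\frac{\eta G^2}2 .$$
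Summing over $t$ gives the usual regret bound, $\sum_tf_t(\alpha)\le\sum_tf_t(\alpha^t)+G\sqrt{2n}$, on every transcript. Now exponentiate and sum over transcripts:
$$H_\alpha(\pi)\,e^{ng(\alpha)}\le e^{G\sqrt{2n}}\sum_{z_1,\dots,z_n}\prod_te^{f_t(\alpha^t)} .$$
Given the past, $\sum_{z_t}e^{f_t(\alpha^t)}=e^{g(\alpha^t)-C_{\mathcal A}(\alpha^t)}\le1$. Summing from $z_n$ back to $z_1$ shows that the last sum is at most one. ∎

## 5 Exact Exchange Rate of a Class

By the Fact and Lemma 1(i), the best deterministic allocation chosen in advance has rate
$$\max_{w}\ \inf_{\alpha\in\Lambda}\ \frac{\sum_aw_aC_{P^a}(\alpha)}{C_Q(\alpha)},$$
where $w$ ranges over probability vectors. Here and below, points where the denominator vanishes are omitted. Adaptivity exchanges the maximum and the infimum.

**Theorem 2 (Exchange rate).**
$$R(\mathcal A\to Q)=\inf_{\alpha\in\Lambda}\ \max_a\ \frac{C_{P^a}(\alpha)}{C_Q(\alpha)} .$$

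Steering handles the simplex, where $H_\alpha$ must be small and every transcript must be controlled. On the cones $H_\alpha$ must be large, so the plan must sometimes produce unusually strong evidence. Committing at random to a mechanism that is good on a cone could destroy the bound on the simplex. We instead build *tracks* that serve both purposes, and return to steering as soon as the data leave the track.

*Proof.* Let $r$ be the infimum. If $\pi\succeq Q^{\otimes m}$ with budget $n$, then $mC_Q\le C_\pi\le nC_{\mathcal A}$. Thus $R\le r$.

For the reverse inequality, assume $r>0$. If no mechanism of $\mathcal A$ distinguishes $i$ from $j$, then evaluating $C_{\mathcal A}\ge rC_Q$ at $(e_i+e_j)/2$ gives $q_i=q_j$. Deleting such duplicate latent values changes no dominance relation, so we may assume that $\mathcal A$ separates. Put $g(\alpha)=-r\log H_\alpha(Q)$. This formula defines a concave Lipschitz function on $\mathbb R^d$, with $0\le g\le C_{\mathcal A}$ on $\Delta$.

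*Step 1: tracks exist.* Fix a latent value $i$ and a law $\nu$ on the outcomes of $Q$, and put $y=r\kappa_Q(\nu)$. Let $V$ be the convex hull of all vectors $\kappa_{P^a}(\mu)$, as $a$ and $\mu$ vary. It is compact. We claim that $V$ meets
$$W=\{v:\ v_i\le y_i,\ \ v_i-v_j\le y_i-y_j\text{ for all }j\ne i\}.$$

Otherwise some $\beta$ satisfies $\sup_W\beta\cdot v<\min_V\beta\cdot v$. The supremum is finite, so $\beta$ is a nonnegative combination of $e_i$ and the vectors $e_i-e_j$, and the supremum equals $\beta\cdot y$. The strict inequality survives a small increase in the coefficient of $e_i$. After rescaling we may therefore take $\beta\in\Gamma_i$. By (1),
$$-rC_Q(\beta)\le\beta\cdot y<\min_V\beta\cdot v=-C_{\mathcal A}(\beta),$$
which contradicts the definition of $r$.

Take a point of $V\cap W$ and write it as a finite convex combination $v=\sum_hw_h\kappa_{P^{a_h}}(\mu_h)$. Put $\rho=y_i-v_i\ge0$ and $x=v+\rho\mathbf 1$. Then $x_i=y_i$ and $x_j\ge y_j$ for all $j$. Using (1) again,
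$$\alpha\cdot x\ge g(\alpha)\ \text{ on }\Delta,\qquad\alpha\cdot x\le\alpha\cdot y\ \text{ on }\Gamma_i.\tag{3}$$

*Step 2: following a track.* We define a plan $\pi_{i,\nu}$ with $N$ steps. While on the track, it tosses a coin that succeeds with probability $e^{-\rho}$. On success it draws $h\sim w$, observes $z$ from $P^{a_h}$, and computes the vector
$$\xi=\Big(\rho+\log\frac{\mu_h(z)}{p_j^{a_h}(z)}\Big)_{j=1}^d .$$
It leaves the track at step $t$ if the coin fails, if $\mu_h(z)=0$, or if
$$\Vert\xi_1+\dots+\xi_t-tx\Vert_\infty>B\sqrt N.$$
It then runs a fresh steering plan for $g$ with budget $N-t$. The coins and the indices $h$ are part of the transcript.

Let $\mathbb M$ be the auxiliary law under which all coins succeed, $h\sim w$ and $z\sim\mu_h$. Under $\mathbb M$ the vectors $\xi_t$ are i.i.d. and bounded, with mean $x$. By Kolmogorov's maximal inequality we can fix $B$, independent of $N$, so that the track is completed with $\mathbb M$-probability at least $1/2$.

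For a prefix $\omega$ of length $t$ that is still on the track,
$$\prod_j\Pr(\omega\mid J=j)^{\alpha_j}=\mathbb M(\omega)\exp\big(-\alpha\cdot(\xi_1+\dots+\xi_t)\big).\tag{4}$$
Keeping only the completed tracks and using (3) gives
$$H_\alpha(\pi_{i,\nu})\ge\tfrac12\exp\big(-N\alpha\cdot y-B\sqrt N\Vert\alpha\Vert_1\big)\qquad(\alpha\in\Gamma_i).\tag{5}$$

Now let $\alpha\in\Delta$, and group the transcripts by the length $t$ of their longest prefix on the track. By (3) and (4), the prefixes of length $t$ contribute at most $e^{-tg(\alpha)+B\sqrt N}$ in total. If $t<N$, the leaving step contributes a factor at most one, by the AM–GM inequality. The steering phase then contributes a factor at most $e^{-(N-t-1)g(\alpha)+G\sqrt{2N}}$, by Theorem 1. Hence
$$H_\alpha(\pi_{i,\nu})\le(N+1)\exp\big(-(N-1)g(\alpha)+B\sqrt N+G\sqrt{2N}\big)\qquad(\alpha\in\Delta).\tag{6}$$

*Step 3: choosing the track at random.* Given $\varepsilon>0$, take a finite set $\mathcal N$ of laws such that every vector $r\kappa_Q(\nu)$ is within $\varepsilon/2$, in sup norm, of one with $\nu\in\mathcal N$. Let $\pi$ choose $(i,\nu)$ uniformly from $\{1,\dots,d\}\times\mathcal N$, record the choice, and run $\pi_{i,\nu}$. Then $H_\alpha(\pi)$ is the average of the $H_\alpha(\pi_{i,\nu})$. One constant $B$ serves all of these finitely many tracks.

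On $\Delta$, (6) gives $C_\pi\ge NrC_Q-O(\sqrt N)$ uniformly. For $\alpha\in\Gamma_i$, identity (1) provides $\nu\in\mathcal N$ with $\alpha\cdot y\le-rC_Q(\alpha)+\varepsilon\Vert\alpha\Vert_1/2$. Then (5) gives
$$C_\pi(\alpha)\ge NrC_Q(\alpha)-\big(\varepsilon N/2+B\sqrt N\big)\Vert\alpha\Vert_1-\log(2d|\mathcal N|).$$
Since $\Vert\alpha\Vert_1\ge1$, inequality (2) holds for all large $N$. Lemma 1(ii) with $c=1$ gives $R\ge r$. ∎

The same formula compares two classes. Let $\mathcal B$ be a class with $C_{\mathcal B}\not\equiv0$. Define $R(\mathcal A\to\mathcal B)$ as the supremum of the $r$ such that, for all large $n$, every $\mathcal B$-plan with budget $\lfloor rn\rfloor$ is dominated by an $\mathcal A$-plan with budget $n$.

**Corollary 1 (Between classes).**
$$R(\mathcal A\to\mathcal B)=\inf_{\alpha\in\Lambda}\frac{C_{\mathcal A}(\alpha)}{C_{\mathcal B}(\alpha)}.$$

*Proof.* Mechanisms whose laws are all equal can be simulated for free, so we discard them from $\mathcal B$. By Theorem 2 the right side is then $\min_{Q\in\mathcal B}R(\mathcal A\to Q)$. The plans that repeat a single $Q$ show that this is an upper bound.

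Take $0<r<r'$ below the minimum. For some $n_0$, each $Q\in\mathcal B$ has an $\mathcal A$-plan with budget $n_0$ that produces $m_0\ge r'n_0$ exact draws from $Q$. Keep a stock of draws for each $Q$, serve the requests of the $\mathcal B$-plan from these stocks, and refill an empty stock on demand with fresh observations. Given $J$, the draws are independent and have the correct laws, so the simulated transcript is exact.

Serving $m$ requests takes at most $m/m_0+|\mathcal B|$ refills. This costs at most $m/r'+n_0|\mathcal B|$ observations, which is at most $n$ when $m\le rn$ and $n$ is large. ∎

**Remark 1.** The simulation is online and does not need to know the $\mathcal B$-plan. Two classes can replace each other at rate one exactly when they have the same profile, even if they share no mechanism. The zero rate of in-support data in Young (2026) is the case $C_{\mathcal A}\equiv0$.

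## 6 Batching Costs an Iterated Logarithm

In this section $J\in\{0,1\}$. We first show that the mutual-information term alone controls the profile on the simplex.

**Proposition 1.** Suppose that, for the target $Y_\star=J$ and every prior, $P$ leaves no more mutual information than $Q$. Then $C_P\ge C_Q$ on $[0,1]$.

*Proof.* Let $\Phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. Under prior odds $1:t$, the mutual information left by $P$ is $(1+t)^{-1}\sum_z\Phi(p_0(z),tp_1(z))$. For $0<u<1$, the substitution $t=ax/b$ gives
$$\int_0^\infty t^{u-2}\Phi(a,tb)\,dt=a^ub^{1-u}\int_0^\infty x^{u-2}\Phi(1,x)\,dx .$$
The last integral is finite and positive. Integrating the hypothesis against $(1+t)t^{u-2}$ gives $H_u(P)\le H_u(Q)$. ∎

Let $\mathrm{Loss}_k(L)$ be the supremum of $R/R_k$ over all classes of $L$ mechanisms and all $Q$ with $R>0$. Write $\log^{(j)}$ for the $j$-times iterated logarithm.

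**Theorem 3 (Price of batching).** For one latent bit:

(i) $\mathrm{Loss}_1(L)=L$.

(ii) For each fixed $k\ge2$, $\mathrm{Loss}_k(L)=\Theta(\log^{(k-1)}L)$ as $L\to\infty$.

Both lower bounds remain true with $R_k^{\mathrm{MI}}$ in place of $R_k$.

*Proof.* Suppose a $k$-batch plan $\pi$ with budget $n$ leaves no more mutual information than $Q^{\otimes m}$ for every prior and target. By Proposition 1, $C_\pi\ge mC_Q$ on $[0,1]$. Parallel repetition preserves this inequality and the ratio $m/n$. In bounding $m/n$ we may therefore take $n$ arbitrarily large and ignore terms of order $\log n$.

(i) The product of all the mechanisms has profile at least $C_{\mathcal A}\ge RC_Q$. Lemma 1(i) then gives $R_1\ge R/L$.

For the lower bound, take the staircase with $K=2L+1$ and set
$$P^a=T_{2a-1}\otimes T_{2a}\otimes T_{2a+1},\qquad Q=T_1\otimes\dots\otimes T_K .$$
Any two consecutive regions lie in a common $P^a$. Lemma 2(i)–(ii) and Theorem 2 give $R\ge(1-\delta)(1-1/\lambda)$.

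A one-batch plan chooses some count vector $(n_a)$ with probability at least $(n+1)^{-L}$. Pick $a$ with $n_a\le n/L$, and put $c=2a$. By Lemma 2,
$$m(1-\delta)\sigma_c\le C_\pi(u_c)\le\sigma_c\,(n/L+3n/\lambda)+L\log(n+1).$$
Hence $R_1^{\mathrm{MI}}\le(1/L+3/\lambda)/(1-\delta)$. Let $\lambda\to\infty$ and $\delta\to0$.

(ii) The upper bound is proved in Appendix C. For the lower bound take $K=L$, $\lambda=2$ and $\delta=1/13$, and set
$$\mathcal A=\{T_1,\dots,T_L\},\qquad Q=T_1\otimes\dots\otimes T_L .$$
Lemma 2(i)–(ii) and Theorem 2 give $R\ge(1-\delta)/4>1/5$.

Against a $k$-batch plan we build one transcript, together with nested integer intervals $I_1=\{1,\dots,L\}\supseteq I_2\supseteq\cdots$. In batch $j$, follow a count vector $(n_a)$ whose conditional probability is at least $(n+1)^{-L}$, and put $N_j=\sum_an_a$. Since $\sum_b2^{-|a-b|}\le3$ for each $a$, some $b_j\in I_j$ satisfies
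$$\sum_an_a2^{-|a-b_j|}\le 3N_j/|I_j| .$$
Return label $0$ in every region $a\le b_j$ and label $1$ in every region $a>b_j$. By Lemma 2(iii), for every $c$ the total cost of this batch at $u_c$ is at most
$$3(1+\delta)\,\sigma_c\,2^{|c-b_j|}\,N_j/|I_j| .\tag{7}$$
Put $I_{j+1}=\{c\in I_j:|c-b_j|\le\frac12\log_2|I_j|\}$. Then
$$\tfrac12\log_2|I_j|\le|I_{j+1}|\le1+\log_2|I_j|\le2\sqrt{|I_j|}.$$

Finally take $c=b_k$. For $j<k$ we have $c\in I_{j+1}$, so $2^{|c-b_j|}/|I_j|\le|I_j|^{-1/2}\le2/|I_k|$. For $j=k$ the same ratio equals $1/|I_k|$. Keep only this transcript in $H_{u_c}(\pi)$ and sum (7) over the batches:
$$m(1-\delta)\sigma_c\le C_\pi(u_c)\le6(1+\delta)\sigma_c\,n/|I_k|+kL\log(n+1).$$
The recursion gives $|I_k|\ge(\frac12-o(1))\log_2^{(k-1)}L$, uniformly over plans. Therefore $R_k^{\mathrm{MI}}\le(14+o(1))/\log_2^{(k-1)}L$. ∎

**Remark 2.** For $k=1$, bound (7) with $c=b_1$ gives $R_1^{\mathrm{MI}}\le3.5/L$ on the same staircase. Together with $R>1/5$, this proves the claim in the introduction.

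## 7 Discussion

An acquisition class is priced by one function, the upper envelope of the profiles of its mechanisms. Theorem 2 says that all of this envelope is usable: any reference whose profile fits beneath it can be reproduced exactly, at every rate below one. A fixed allocation can use only an average of the profiles.

This is consistent with the negative results on adaptive binary testing. When the prior and the loss are known in advance, one mechanism attains the best exponent. The gain from adaptivity appears when the data must serve every prior. That includes the lopsided priors of users who already hold other data.

The results have several limits. They assume finitely many latent values and finite, strictly positive label laws, with observations conditionally independent given the latent. They therefore do not cover the Gaussian-process construction of Young (2026). The rates are asymptotic, and we do not bound the budget at which exact simulation begins. The iterated-logarithm law is proved only for one bit. Finally, Theorem 2 is exact when all losses are considered. Under log loss alone its rate is achievable, but a higher rate may be possible.

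## Appendix A. Proof of Lemma 1

*Part (i).* If $p_i=p_j$, the hypothesis at $(e_i+e_j)/2$ forces $q_i=q_j$. After deleting duplicates we may assume that the $p_j$ are distinct.

The second and third quantities in the Fact are
$$\lim_{s\to\infty}\frac{C_P(e_i+s\beta)}s\qquad\text{and}\qquad\lim_{s\downarrow0}\frac{C_P(e_i+s(e_j-e_i))}s,$$
where in the first limit $i$ is the positive coordinate of $\beta$. So each quantity in the Fact is at least $r$ times as large for $P$ as for $Q$.

Each is also positive for $P$. For the Kullback–Leibler divergences this is clear, and on $\Delta$ it is the strict AM–GM inequality. On $\Gamma_i$, and in the limit $s\to\infty$, it follows from the bound $C_P(\alpha)\ge\sum_{j\ne i}|\alpha_j|\,\mathrm{KL}(p_i\Vert p_j)$ given by (1).

The Fact therefore applies to $P^{\otimes a}$ and $Q^{\otimes b}$ for all positive integers $a,b$ with $b/a<r$.

*Part (ii): the error near the vertices.* Take $\varepsilon<1$. Any $\alpha\in\Lambda$ other than a vertex can be written as $\alpha(s)=e_i+s(w-e_i)$, where $i$ is a largest coordinate of $\alpha$, $w$ is a probability vector with $w_i=0$, and $0\ne s\le1-1/d$. Along this line put
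$$F(s)=-\tfrac1N\log H_{\alpha(s)}(\pi),\qquad E(s)=-r\log H_{\alpha(s)}(Q).$$
Both functions are concave and vanish at $0$. Thus $F(s)/s$ is nonincreasing. For $0\ne s\le1$ we have $F(s)/s=C_\pi(\alpha(s))/(N|s|)$ and $E(s)/s=rC_Q(\alpha(s))/|s|$. Moreover $|E''|\le b$ for a constant $b$ depending only on $r$ and $Q$, because $-E''/r$ is the variance of a uniformly bounded variable.

Let $\theta=\sqrt\varepsilon$. If $|s|\ge\theta$, the error term in (2) satisfies $\varepsilon\Vert\alpha\Vert_1\le\varepsilon(1+2|s|)\le3\theta|s|$. If $|s|<\theta$, apply (2) at $\alpha(\theta)\in\Delta$ to get
$$\frac{F(s)}s\ge\frac{F(\theta)}\theta\ge\frac{E(\theta)}\theta-\theta\ge\frac{E(s)}s-(b+1)\theta .$$
In both cases,
$$C_\pi(\alpha)\ge N\big(rC_Q(\alpha)-(b+3)\theta|s|\big).$$

*Part (ii): removing the error.* Let $U=P^1\otimes\dots\otimes P^L$ and $s_1=1-1/d$. The same monotonicity gives
$$C_U(\alpha(s))/|s|\ge C_U(\alpha(s_1))/s_1\ge c_0>0.$$
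The constant $c_0$ is uniform in $i$ and $w$, by separation and compactness.

Add $h=\lceil N(b+3)\theta/c_0\rceil$ independent copies of $U$ to the first batch of $\pi$. The new plan has profile at least $NrC_Q$ on $\Lambda$, and its budget is at most $(c+\varepsilon)N+Lh$. By part (i), parallel copies of it attain every rate below
$$\frac{Nr}{(c+\varepsilon)N+Lh}.$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix B. Proof of Lemma 2

*Part (i).* Drop the index $a$, and assume $A,B\ge1$. The function
$$F(u)=-\log\Big(e^{-uB}(1-e^{-A})^{1-u}+e^{-(1-u)A}(1-e^{-B})^u\Big)$$
is concave and vanishes at $0$ and $1$, and $C_T=|F|$. At $\bar u=A/(A+B)$ we have $F(\bar u)\ge\bar uB-\log2$.

The ratio $F(u)/u$ is nonincreasing, and its limit at $-\infty$ is $\log\max_z\big(p_1(z)/p_0(z)\big)\le B$. For $0\ne u\le\bar u$ it follows that
$$B\big(1-(A^{-1}+B^{-1})\log2\big)\le F(u)/u\le B .$$
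The range $u\ge\bar u$ is symmetric. Taking $S$ large proves (i).

*Parts (ii) and (iii).* For real $y$ put $u_y=\lambda^{2y}/(1+\lambda^{2y})$ and $\sigma_y=S\lambda^y/(1+\lambda^{2y})$. Then
$$(1-u_y)A_a=\sigma_y\lambda^{a-y},\qquad u_yB_a=\sigma_y\lambda^{y-a},$$
so $\tau_a(u_y)=\sigma_y\lambda^{-|a-y|}$. At $y=c$ the two displayed quantities are proportional to $S$. They differ from the costs of labels $0$ and $1$ by terms that vanish as $S\to\infty$. This proves (iii).

For $u<0$ the sequence $\tau_a(u)$ is proportional to $\lambda^{-a}$, and for $u>1$ it is proportional to $\lambda^a$. So for every $u$ it is a multiple of $\lambda^{-|a-y|}$ for some $y\in[1,K]$. Choose $h<K$ with $h\le y\le h+1$. Summing the two geometric series that start at $h$ and $h+1$ proves (ii). ∎

## Appendix C. Proof of the Upper Bound in Theorem 3(ii)

Put $D_1=L$ and $D_{j+1}=4\lceil\log_2(2D_j)\rceil$. We prove
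$$R_k\ge\frac R{(k+1)D_k}.$$
This suffices, because $D_k=O(\log^{(k-1)}L)$ for fixed $k$. Let $g=RC_Q$ on $[0,1]$. By Theorem 2, $g\le C_{\mathcal A}$. Since $R>0$, the class separates.

*A covering claim.* Let $D\ge1$, and let $\ell(u)=(1-u)A+uB$ satisfy $\ell\ge g/D$ on $[0,1]$. We claim that there is a list of at most $2\lceil\log_2(2D)\rceil$ mechanisms such that, at every $u$ with $g(u)>\ell(u)$, some listed mechanism has profile at least $g(u)/2$.

Note that $A,B\ge0$ and that every such $u$ lies in $(0,1)$. Consider first those with $uB\le(1-u)A$. The function $f(u)=g(u)/(1-u)$ is continuous on $[0,1)$, with $f(0)=0$. At the points under consideration, $A<f(u)\le2DA$. Hence $A>0$, and
$$2^iA<f(u)\le2^{i+1}A\qquad\text{for some }0\le i<\lceil\log_2(2D)\rceil.$$

For each $i$ that occurs, let $v_i$ be the first point with $f(v_i)=2^iA$. List a mechanism $P$ with $C_P(v_i)\ge g(v_i)$. Since $v_i<u$, and $C_P$ is concave on $[0,1]$ with $C_P(1)=0$,
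$$C_P(u)\ge\frac{1-u}{1-v_i}\,g(v_i)=(1-u)2^iA\ge g(u)/2 .$$
The points with $uB>(1-u)A$ are handled by exchanging $u$ and $1-u$. This proves the claim.

*The batches.* Each batch consists of groups of observations, with one mechanism per group. To a group of $n'$ observations from $P$ with empirical law $\mu$, assign the affine function $u\mapsto n'\,(u,1-u)\cdot\kappa_P(\mu)$. By (1), this function is at least $n'C_P\ge0$ on $[0,1]$. Let $N\ell_j$ be the sum of these functions over the first $j$ batches.

The first batch takes $\lceil N/L\rceil$ observations from each mechanism, so $\ell_1\ge g/D_1$. Suppose $\ell_j\ge g/D_j$. Apply the claim to $\ell_j$, which gives a list of at most $D_{j+1}/2$ mechanisms. Batch $j+1$ takes $\lceil2N/D_{j+1}\rceil$ observations from each of them. Whatever the outcomes, $\ell_{j+1}\ge g/D_{j+1}$ on $[0,1]$. Every batch uses at most $N+O(1)$ observations.

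*The profile on the simplex.* The sequence of empirical laws determines the design. At most $e^{n'\mathrm{Ent}(\mu)}$ strings of length $n'$ have empirical law $\mu$, where $\mathrm{Ent}$ is Shannon entropy. The transcripts with a given sequence of empirical laws therefore contribute at most $e^{-N\ell_k(u)}$ to $H_u$. There are polynomially many such sequences. So the plan has profile at least $Ng/D_k-O(\log N)$, uniformly on $[0,1]$.

*The profile off the simplex.* Add to the first batch an independent component that picks one mechanism uniformly at random and samples it $N$ times. For $u\notin[0,1]$ its profile is at least
$$NC_{\mathcal A}(u)-\log L\ge NRC_Q(u)-\log L.$$
Profiles are nonnegative and add under products. The combined $k$-batch plan has budget $(k+1)N+O(1)$, and for every $\varepsilon>0$ it satisfies (2) with $r=R/D_k$ once $N$ is large. Lemma 1(ii) with $c=k+1$ completes the proof. ∎
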